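# The Price of Subsampling: Tight Regret for Bandits via Predictive-Mean Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

PFN-TS (Tan et al., 2026) runs Thompson sampling with a prior-data fitted network (PFN) by reading its predictive mean on $O(\log n)$ prefixes of an arm's $n$ observations. These snapshots suffice for consistent variance estimation. We determine how many are needed for low regret. We consider a single-context Gaussian bandit with unknown variances, a conjugate prior and an exact PFN. Policies see rewards only through $J(n)$ adaptively chosen snapshots per arm. When $J$ counts the points of a grid that is at least geometrically dense, the optimal Bayesian regret is, up to constants,
$$\sum_{n=1}^T\min\Big\{1,\ \frac{J(n)}{n}\big(T^{2/J(n)}-1\big)\Big\},$$
and a Student-$t$ sampler attains it. For the base-$b$ grid of PFN-TS, this is of order $(\log T)^{1/4}\exp\sqrt{2\log b\,\log T}$, against $\log^2T$ for the full predictive sequence. Recovering $\log^2T$ takes $\Theta(\sqrt n/\log n)$ snapshots if the budget depends only on $n$, and $\Theta(\log T)$ if it may depend on the horizon. With two arms, disjoint encoding and default parameters, PFN-TS itself has regret $\Omega(T/\sqrt{\log T})$ in this model.

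## 1 Introduction

A PFN predicts the next response from a dataset, but it does not report a posterior for the mean response. Fortini et al. [7] recover that posterior from the fluctuations of the predictions along the prefixes of the data. Their estimator fits the network on all $n$ prefixes. Tan et al. [18] show that $O(\log n)$ geometrically spaced prefixes already give a consistent estimator, called SubCLT, and they build the bandit algorithm PFN-TS on it. Their regret bound is stated in terms of an unevaluated sampler error, so it leaves open what the subsampling costs.

Consistency does not settle this question. Before abandoning an arm for $T$ rounds, a learner must exclude alternatives whose probability is as small as about $1/T$. One alternative is that the arm is good and very noisy, and that its few snapshots happened to lie close together. On a geometric grid, this explanation has probability $\exp(-\Theta(\log^2n))$. With all $n$ prefixes, it has probability $\exp(-\Theta(n))$.

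In this work, we turn this observation into a tight trade-off between snapshots and regret. We use a single-context conjugate Gaussian model with unknown variances, in which the PFN is exact and the assumptions of the predictive CLT hold. The lower bound covers every policy that learns only from predictive means. Such a policy may know the prior and the horizon, and it may adaptively choose prefixes, subsets or bootstrap resamples. The matching upper bound uses only a fixed grid of prefixes.

The trade-off shows how far PFN-TS can be improved in this model. Its Gaussian sampler has nearly linear regret with two arms. A Student-$t$ sampler lowers this to $\exp(\Theta(\sqrt{\log T}))$, and no policy with the same snapshot budget does better by more than a constant factor. Polylogarithmic regret therefore requires a different budget. For the optimal rate $\log^2T$, a total of order $\log T$ snapshots per arm is necessary. It is also sufficient, provided that many of them are taken early.

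## 2 Posterior Uncertainty from Snapshots

### 2.1 An exact PFN

Fix $K\ge2$ and $\nu_0>4$. There is a single context. Independently for each arm $a$, let
$$\sigma_a^{-2}\sim\chi^2_{\nu_0},\qquad \mu_a\mid\sigma_a\sim\mathcal N(0,\sigma_a^2),\qquad Y_{a,1},Y_{a,2},\ldots\mid\mu_a,\sigma_a\overset{\text{iid}}\sim\mathcal N(\mu_a,\sigma_a^2).\tag{1}$$
The exact predictive mean on a dataset $\mathcal D$ is
$$m(\mathcal D)=\frac1{|\mathcal D|+1}\sum_{y\in\mathcal D}y.$$
Write $m_{a,n}=m(Y_{a,1},\ldots,Y_{a,n})$ and $u_n=n/(n+1)$. Given $\sigma_a$, these variables and $\mu_a$ are centered and jointly Gaussian. For $n\le n'$, both $\operatorname{Cov}(m_{a,n},m_{a,n'})$ and $\operatorname{Cov}(m_{a,n},\mu_a)$ equal $\sigma_a^2u_n$. We may therefore write
$$m_{a,n}=\sigma_aW_a(u_n),\qquad \mu_a=\sigma_aW_a(1),\tag{2}$$
where the $W_a$ are independent standard Brownian motions, independent of the scales.

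The predictive sequence is thus a martingale. Its $n$th increment is $\sigma_a/\sqrt{n(n+1)}$ times an independent standard normal, and $\mathbb E\sigma_a^{4+\epsilon}<\infty$ for small $\epsilon>0$. The asymptotic variance, quasi-martingale and moment assumptions of [18] all hold, with the random limit $V=\sigma_a^2$.

### 2.2 The posterior given a subsampled sequence

A *grid* is a sequence of integers $1=t_1<t_2<\cdots$ with $t_{j+1}\le Bt_j$ for a constant $B$. Set $t_0=0$. Its *counting function* is $J(n)=\#\{j\ge1:t_j\le n\}$.

The *geometric grid* with base $b>1$ has $t_{j+1}=\max(t_j+1,\lfloor bt_j\rfloor)$ from $t_2=2$ onward. It is the SubCLT grid with the point $1$ added, and it satisfies $J(n)=\log_bn+O(1)$.

For $j\ge0$, define the following regularized version of the SubCLT estimator:
$$\tilde V_{a,j}=\frac1{\nu_0+j}\Bigg(1+\sum_{i=1}^j\frac{(t_i+1)(t_{i-1}+1)}{t_i-t_{i-1}}\,(m_{a,t_i}-m_{a,t_{i-1}})^2\Bigg).$$

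**Lemma 1 (Snapshot posterior).** *Given $m_{a,t_1},\ldots,m_{a,t_j}$, the mean $\mu_a$ has the law of*
$$m_{a,t_j}+\sqrt{\frac{\tilde V_{a,j}}{t_j+1}}\;X_{\nu_0+j},\tag{3}$$
*where $X_\nu$ is a Student-$t$ variable with $\nu$ degrees of freedom.*

This is the usual conjugate calculation. The sample size $t_j$ controls the width of the posterior, while the number of snapshots $j$ controls its tails.

## 3 Thompson Sampling with a Snapshot Budget

### 3.1 Problem setup

At each round $t\le T$ the learner selects an arm $A_t$. The $i$th pull of arm $a$ generates $Y_{a,i}$, and
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{A_t}\Big).$$

A *snapshot* of arm $a$ is a value $m(\mathcal D)$. The dataset $\mathcal D$ consists of rewards already generated by that arm, chosen by index with repetitions allowed, together with any synthetic values.

A *budget* is a nondecreasing function $J$ from the positive integers to themselves, possibly depending on $T$. A *$J$-policy* obeys two restrictions:

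- It observes rewards only through snapshots.
- At every moment, an arm that has been pulled $n$ times has had at most $J(n)$ snapshots.

The policy may randomize, remembers everything it has seen, and knows $T$ and the prior. The budget counts the datasets on which the network is fitted, so consulting a cached snapshot again is free. PFN-TS with disjoint encoding is a $J$-policy for the geometric grid.

We write $R_T^*(J)$ for the infimum of $\mathbb E[\mathrm{Regret}_T]$ over $J$-policies under (1). The budget $J(n)=n$ imposes no restriction, because the full predictive sequence determines the rewards.

### 3.2 The Student sampler

Given a grid, *Student-TS* takes the snapshot $m_{a,t_j}$ when arm $a$ reaches $t_j$ pulls. At each round, it draws $\tilde\mu_a$ from (3) at the arm's latest grid point, independently across arms. It then plays $\arg\max_a\tilde\mu_a$. It needs no warm-up and uses the horizon only if the grid does.

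**Related work.** Student intervals based on a few batch means are classical in simulation [9, 17]. The closest statistical result is due to He and Lam [10], who prove asymptotic optimality of such intervals for a fixed number of black-box evaluations and a fixed confidence level. In our problem the error probability must vanish with $T$, and both the samples and the evaluations are allocated sequentially.

Batched bandits [8, 15] limit how often a policy is updated. When the reward scale is known, Thompson sampling retains logarithmic instance-dependent regret under doubling updates [12, 13]. Cassel et al. [5] dispense with the scale by using $O(\log t)$ batch means, but they update those means after every pull. Valdettaro et al. [19] bound the regret of PFN policies that simulate future rewards, which uses more than predictive means. None of these works gives a regret lower bound in terms of the number of means observed when the scale is unknown.

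Our proofs build on several known ideas. The alternative that raises an arm's mean and variance together comes from Burnetas and Katehakis [3]. Student posteriors for Thompson sampling were studied by Honda and Takemura [11], and our confidence radius has the form used by Cowan et al. [6]. We use the symmetry between the truth and a posterior draw as in Russo and Van Roy [16]. The $\log^2T$ Bayesian rate under full feedback, obtained by integrating over gaps, goes back to Lai [14]; see also [1].

## 4 Bayesian Regret under Subsampling

For a budget $J$, define
$$\rho_n^2=\frac{J(n)}n\big(T^{2/J(n)}-1\big),\qquad \Phi_T(J)=\sum_{n=1}^T\min\{1,\rho_n^2\}.$$

**Theorem 2 (Regret–snapshot trade-off).** *In model (1), let $J$ be the counting function of a grid, which may depend on $T$. For every $T\ge2$,*
$$c\,\Phi_T(J)\ \le\ R_T^*(J)\ \le\ \mathbb E\big[\mathrm{Regret}_T^{\text{Student-TS}}\big]\ \le\ C\,\Phi_T(J),$$
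*where $c,C>0$ depend only on $K$, $\nu_0$ and $B$.*

Up to constants, $\rho_n$ is the smallest gap that $n$ pulls and $J(n)$ snapshots can certify with error probability $1/T$. The prior puts mass of order $\rho$ on gaps below $\rho\le1$. The $n$th pull therefore costs about $\min\{1,\rho_n^2\}$. The theorem also shows that adaptive placement, subsets and resampling gain at most a constant factor over fixed prefixes.

**Corollary 3 (Rates and thresholds).** *In model (1), the unrestricted optimal regret is $\Theta(\log^2T)$, and the following hold as $T\to\infty$.*

*(a) For the geometric grid with base $b$,*
$$R_T^*(J)=\Theta\Big((\log T)^{1/4}\exp\sqrt{2\log b\,\log T}\Big).$$

*(b) For a fixed grid with $J(n)\asymp n^\theta$ and $0<\theta<1/2$,*
$$R_T^*(J)=\Theta\big((\log T/\log\log T)^{1/\theta}\big).$$

*(c) For any budget that does not depend on $T$, the rate $R_T^*(J)=O(\log^2T)$ requires $J(n)=\Omega(\sqrt n/\log n)$. Student-TS attains this rate on every fixed grid that satisfies this condition.*

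*(d) With at most $M$ snapshots per arm, every policy has regret $\Omega(\log^3T/M)$. Hence regret $O(\log^2T)$ requires $M=\Omega(\log T)$. Student-TS attains this regret with $O(\log T)$ snapshots per arm, on the grid formed by $1,\ldots,\lceil\log T\rceil$ and the powers of two.*

We next compare PFN-TS with these limits. It samples from $\mathcal N(m_{a,s},\hat V_{a,s}/s)$, where $s$ is the latest grid point and $\hat V_{a,s}$ is the SubCLT estimate (recalled in Appendix A.5). Tan et al. suggest regularizing this variance, so we also allow constant inflation and a constant floor.

**Proposition 4 (The Gaussian sampler).** *In model (1) with $K=2$, run PFN-TS with disjoint encoding, the exact PFN, and a fixed warm-up that covers exactly $k\ge1$ complete blocks of its grid. Let the sampling variance be any function of the snapshots that is at most $\eta(\hat V_{a,s}+v_0)/s$, for constants $\eta\ge1$ and $v_0\ge0$. Then*
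$$\mathbb E[\mathrm{Regret}_T]=\begin{cases}\Omega\big(T/(\log T)^{k/2}\big),&v_0=0,\\[2pt] \Omega\big(T/(\log T)^{k/2+\nu_0}\big),&v_0>0.\end{cases}$$
*The defaults of [18], namely $b=2$ and five warm-up pulls per arm, give $k=1$.*

**Remark 1 (Fixed instances).** The cost in Corollary 3(a) also appears on individual instances. Suppose a policy with the geometric budget has regret at most $(1+\max_a\sigma_a)^qT^{\beta+o(1)}$ for some $q\ge0$ and $\beta\in[0,1)$, uniformly over Gaussian instances with means in any bounded set. Then on every fixed Gaussian instance with a suboptimal arm, its regret is at least
$$\exp\Big((1-o(1))\sqrt{2(1-\beta)\log b\,\log T}\Big).$$
The proof is at the end of Appendix A.2.

## 5 Discussion

A logarithmic number of snapshots can support optimal regret, but the logarithm must be of the horizon. Tying it to an arm's own sample size gives the fewest snapshots to the arms that are about to be abandoned.

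**Access to the network.** The lower bound concerns predictive means, which are all that SubCLT uses. A learner that reads raw rewards or predictive variances can estimate $\sigma_a$ directly in this model. A learner that fits fresh datasets at every round can also escape the geometric rate, since it has a much larger budget.

**Unknown scale.** The Bayesian lower bound uses the polynomial tail of the prior on $\sigma_a$. It does not apply when a bound on the variance is known. The regret theorem of [18] assumes a bounded posterior reward range, which (1) does not have, so our results do not contradict it.

**Extensions.** The lower bound constrains any contextual method of this type that must also handle a single context. The upper bound is proved only for (1), with known prior parameters. Matching bounds for richer context spaces and for approximate PFNs remain open.

## References

[1] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

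[2] J. M. Bernardo and A. F. M. Smith. *Bayesian Theory*. Wiley, 1994.

[3] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.

[4] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[5] A. Cassel, O. Levy and Y. Mansour. Batch ensemble for variance dependent regret in stochastic bandits. arXiv:2409.08570.

[6] W. Cowan, J. Honda and M. N. Katehakis. Normal bandits of unknown means and variances. arXiv:1504.05823.

[7] S. Fortini, K. Ng, S. Petrone, J. Rousseau and S. Wei. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596.

[8] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. arXiv:1904.01763.

[9] P. W. Glynn and D. L. Iglehart. Simulation output analysis using standardized time series. *Mathematics of Operations Research*, 1990.

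[10] S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

[11] J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. arXiv:1311.1894.

[12] C. Kalkanli and A. Özgür. Batched Thompson sampling. arXiv:2110.00202.

[13] A. Karbasi, V. Mirrokni and M. Shadravan. Parallelizing Thompson sampling. arXiv:2106.01420.

[14] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

[15] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[16] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[17] B. Schmeiser. Batch size effects in the analysis of simulation output. *Operations Research*, 1982.

[18] Y. S. Tan, K. Ng, R. Deng, S. Loganathan, Q. Zhang and B. Chakraborty. PFN-TS: Thompson sampling for contextual bandits via prior-data fitted networks. arXiv:2605.10137.

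[19] F. Valdettaro, I. S. Jayasekera, K. W. Zhang, A. A. Faisal and Y. Li. Implicit Thompson sampling via imagined rewards. arXiv:2612.44909.

## A Proofs

Throughout, $L=\log T$. The positive constants $c,C$ may change between lines and depend only on the fixed parameters of the statement being proved. For $z>0$, the function $x\mapsto x(e^{z/x}-1)$ is decreasing on $(0,\infty)$. Hence both $n\rho_n^2$ and $\rho_n$ are nonincreasing in $n$. We also have
$$2L\le n\rho_n^2\le2L\,e^{2L/J(n)}.\tag{4}$$

### A.1 Proof of Lemma 1

The $i$th weight in $\tilde V_{a,j}$ equals $1/(u_{t_i}-u_{t_{i-1}})$. By (2), the normalized increments are therefore i.i.d. $\mathcal N(0,\sigma_a^2)$ given $\sigma_a$. By normal–gamma conjugacy [2], the posterior law of $(\nu_0+j)\tilde V_{a,j}/\sigma_a^2$ is $\chi^2_{\nu_0+j}$. Given $\sigma_a$ and the snapshots, $\mu_a-m_{a,t_j}$ is $\mathcal N(0,\sigma_a^2/(t_j+1))$. Integrating out $\sigma_a$ gives (3). ∎

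### A.2 Proof of Theorem 2: lower bound

Write $\vartheta=(\mu_a,\sigma_a)_{a\le K}$ for an instance and $N_a$ for the total number of pulls of arm $a$.

**Lemma 5 (Change of measure).** *Fix a $J$-policy, an instance $\vartheta$, an arm $a$, an integer $n\ge1$ and a shift $h$. Let $x\ge nh^2/(J(n)\sigma_a^2)$. Obtain $\vartheta'$ by replacing $(\mu_a,\sigma_a)$ with $(\mu_a+h,\sigma_a\sqrt{1+x})$. If $\mathbb P_\vartheta(N_a\le n)\ge1/2$, then*
$$\mathbb P_{\vartheta'}(N_a\le n)\ge\tfrac1{30}\,(1+e^2x)^{-J(n)/2}.$$

*Proof.* Put $\lambda=\sqrt{1+x}$. Stop the interaction just before the $(n+1)$th pull of arm $a$, or at the horizon if that comes first. Let $\omega$ consist of the policy's random seed and the reward sequences of the other arms. Its law is the same under both instances.

Until the stop, each snapshot of arm $a$ is a known affine function of $Y=(Y_{a,1},\ldots,Y_{a,n})$. Apply Gram–Schmidt to the coefficient vectors in order, discarding any vector in the span of its predecessors. The snapshots are then equivalent to observations $O_i=\langle v_i,Y\rangle$ for $i\le k$, where $k\le J(n)$ and the $v_i$ are orthonormal. Both $v_i$ and the event $\{k\ge i\}$ are determined by $(\omega,O_1,\ldots,O_{i-1})$. The event $\{N_a\le n\}$ is determined by $(\omega,O_1,\ldots,O_k)$.

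Conditioning an isotropic Gaussian on a projection leaves its law on the orthogonal complement unchanged. By induction, under $\vartheta$,
$$O_i=\alpha_i\mu_a+\sigma_a\xi_i,\qquad \alpha_i=\langle v_i,\mathbf 1\rangle,$$
where $\xi_i$ is standard normal given the past. The analogous statement holds under $\vartheta'$. Bessel's inequality gives $\sum_i\alpha_i^2\le n$. The log-likelihood ratio of the stopped transcript is thus
$$\begin{aligned}\log\frac{d\mathbb P_\vartheta}{d\mathbb P_{\vartheta'}}&=\sum_{i\le k}\Big[\log\lambda-\frac{\xi_i^2}2+\frac{(\xi_i-\alpha_ih/\sigma_a)^2}{2\lambda^2}\Big]\\&\le J(n)\log\lambda+\frac{|h|}{\sigma_a\lambda^2}\Big|\sum_{i\le k}\alpha_i\xi_i\Big|+\frac{y^2}2,\end{aligned}$$
where $y=\sqrt n|h|/(\sigma_a\lambda)$ satisfies $y^2\le J(n)x/(1+x)$.

The martingale sum $\sum_i\alpha_i\xi_i$ has second moment at most $n$. With $\mathbb P_\vartheta$-probability at least $1/4$, we therefore have both $N_a\le n$ and $|\sum_i\alpha_i\xi_i|\le2\sqrt n$. On this event the middle term is at most $2y\le2+y^2/2$, so
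$$\frac{d\mathbb P_\vartheta}{d\mathbb P_{\vartheta'}}\le e^2\Big[(1+x)e^{2x/(1+x)}\Big]^{J(n)/2}\le e^2(1+e^2x)^{J(n)/2}.$$
The last step uses $e^{2u}\le1+(e^2-1)u$ on $[0,1]$. Changing measure on this event proves the lemma, since $4e^2<30$. ∎

**Proposition 6 (Arbitrary budgets).** *Let $p=(\nu_0+3)/2$ and $n_0=T^{1/(2p)}$. For every budget $J$ and every $T\ge2$,*
$$R_T^*(J)\ge c\sum_{n\le n_0}\min\{1,\bar\rho_n^2\},\qquad \bar\rho_n^2=\frac{J(n)}n\Big((T/n^p)^{2/J(n)}-1\Big),$$
*where $c$ depends only on $K$ and $\nu_0$.*

*Proof.* Let $r(\vartheta)$ be the expected regret of a given $J$-policy on $\vartheta$. For $\Delta\in(0,1]$, let $n(\Delta)$ be the largest integer $n\le n_0$ with $\bar\rho_n^2\ge30\Delta^2$, or $0$ if there is none. Note that $n(\Delta)\le T/2$.

Consider the set $\Theta$ of instances with
$$\mu_1\in[0,1],\quad \Delta:=\mu_1-\mu_2\in(0,1],\quad n(\Delta)\ge1,\quad \sigma_2\in[1,2],\quad \mu_a\le0\ \text{ for }a\ge3.$$
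For $\vartheta\in\Theta$, set $n=n(\Delta)$, $x=4n\Delta^2/J(n)$ and $\lambda=\sqrt{1+x}\le\sqrt{5n}$. Let $\vartheta'$ replace $(\mu_2,\sigma_2)$ with $(\mu_1+\Delta,\lambda\sigma_2)$.

*Step 1: One instance in each pair has large regret.* If $\mathbb P_\vartheta(N_2\le n)<1/2$, then $r(\vartheta)\ge n\Delta/2$. Otherwise Lemma 5 applies with $h=2\Delta$. Under $\vartheta'$, arm 2 is better than every other arm by at least $\Delta$. The definition of $n(\Delta)$ then gives
$$r(\vartheta')\ge\frac{T\Delta}{60}\Big(1+\frac{30n\Delta^2}{J(n)}\Big)^{-J(n)/2}\ge\frac{n^p\Delta}{60}.$$
In both cases,
$$r(\vartheta)+n^{1-p}r(\vartheta')\ge n\Delta/60.\tag{5}$$

*Step 2: Integration over the prior.* The map $\vartheta\mapsto\vartheta'$ reflects $\mu_2$ about $\mu_1$ and rescales $\sigma_2$ by a factor that depends only on the means. It is injective, and its image is disjoint from $\Theta$. By Fubini's theorem, it multiplies Lebesgue measure by $\lambda$.

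Let $\pi$ be the prior density. Its factor for one arm is proportional to $\sigma^{-\nu_0-2}\exp(-(1+\mu^2)/(2\sigma^2))$. Since $|\mu_1+\Delta|\le2$ and $\lambda\sigma_2\ge1$,
$$\lambda\,\pi(\vartheta')\ge e^{-5/2}\lambda^{-\nu_0-1}\pi(\vartheta)\ge c\,n^{1-p}\pi(\vartheta).$$
Integrating the regret over $\Theta$ and its image, and applying (5), we obtain
$$\mathbb E[\mathrm{Regret}_T]\ge c\int_\Theta n(\Delta)\,\Delta\,\pi(\vartheta)\,d\vartheta\ge c\int_0^1\Delta\,n(\Delta)\,d\Delta.$$
Finally, $n(\Delta)\ge\sum_{n\le n_0}\mathbf 1\{30\Delta^2\le\bar\rho_n^2\}$. The last integral is therefore at least $\frac1{60}\sum_{n\le n_0}\min\{1,\bar\rho_n^2\}$. ∎

*Completion of the lower bound.* For a grid, $n<t_{J(n)+1}\le B^{J(n)}$, so $J(n)\ge\log_Bn$. For $n\le n_0$, put
$$u=\frac{2\log(T/n^p)}{J(n)},\qquad v=\frac{2p\log n}{J(n)}.$$
Then $v\le u$ and $e^v\le B^{2p}$. It follows that
$$e^{u+v}-1=e^v(e^u-1)+(e^v-1)\le(B^{2p}+1)(e^u-1).$$
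Thus $\rho_n^2\le C\bar\rho_n^2$, and Proposition 6 gives $R_T^*(J)\ge c\sum_{n\le n_0}\min\{1,\rho_n^2\}$.

It remains to compare this sum with $\Phi_T(J)$. For $n>n_0$ we have $J(n)\ge L/(2p\log B)$. By (4), these terms contribute at most $CL^2$ to $\Phi_T(J)$. Also by (4), the terms with $2L\le n\le n_0$ contribute at least $cL^2$ once $T$ exceeds a constant. For bounded $T$, the first term equals $1$ and $\Phi_T(J)$ is bounded. In all cases, the sum over $n\le n_0$ is at least $c\,\Phi_T(J)$. ∎

*Proof of Remark 1.* Let arm $a$ have gap $\Delta>0$. Put $U=\sqrt{2L\log b}$ and $n=\lfloor e^{\kappa U}\rfloor$, where $0<\kappa<\sqrt{1-\beta}$. Suppose that $\mathbb P_\vartheta(N_a\le n)\ge1/2$, and apply Lemma 5 with $h=2\Delta$ and the smallest allowed $x$. The alternative has scales at most $T^{o(1)}$. Since $\frac12J(n)\log(1+e^2x)=(\kappa^2+o(1))L$, its regret is at least $T^{1-\kappa^2-o(1)}$. This contradicts the hypothesis for large $T$. Hence $r(\vartheta)\ge n\Delta/2$ for large $T$, and we let $\kappa\uparrow\sqrt{1-\beta}$. ∎

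### A.3 Proof of Theorem 2: upper bound

**Part 1: Preliminary bounds.**

*Step 1a: Student tails.* Uniformly in $\nu>4$ and $x\ge1$,
$$\mathbb P(|X_\nu|>x)\le(1+x^2/\nu)^{-\nu/2},\qquad \mathbb E[X_\nu\mathbf 1\{X_\nu>x\}]\le Cx\,\mathbb P(X_\nu>x).\tag{6}$$
For the first bound, condition on the denominator of $X_\nu$. The Gaussian tail bound gives $\mathbb E\exp(-x^2\chi_\nu^2/(2\nu))$, which equals the stated expression.

For the second, the density $f$ of $X_\nu$ satisfies, for $u,y\ge1$,
$$\frac{f(yu)}{f(u)}\le\Big(1+\frac{y^2-1}{\nu+1}\Big)^{-(\nu+1)/2}\le\Big(1+\frac{y^2-1}5\Big)^{-5/2}\le Cy^{-5}.$$
Hence $\mathbb P(X_\nu>yx)\le Cy^{-4}\,\mathbb P(X_\nu>x)$. Integrating over $y\ge1$ gives the claim.

*Step 1b: A uniform bound on the variance estimates.* The bridges $W_a^\circ(u)=W_a(u)-uW_a(1)$ are independent of $\vartheta$. Define
$$\Xi^2=1+\max_a\sup_{j\ge1}\frac1j\sum_{i\le j}\frac{(W_a^\circ(u_{t_i})-W_a^\circ(u_{t_{i-1}}))^2}{u_{t_i}-u_{t_{i-1}}},\qquad \Lambda=1+\max_a|\mu_a|+\max_a\sigma_a.$$
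Each average in $\Xi^2$ is at most $2W_a(1)^2$ plus twice an average of i.i.d. $\chi_1^2$ variables. The latter averages form a backward martingale, so Doob's $L^2$ inequality [4] gives $\mathbb E\Xi^2\le C$.

Since $m_{a,n}=\mu_au_n+\sigma_aW_a^\circ(u_n)$, we have
$$\tilde V_{a,j}\le1+2\mu_a^2+2\sigma_a^2\Xi^2\le2\Xi^2\Lambda^2\qquad\text{for all }a,j.\tag{7}$$

*Step 1c: Small gaps.* Let $\Gamma=\min_{a\ne a'}|\mu_a-\mu_{a'}|$. We claim that
$$\mathbb E[\Lambda\mathbf 1\{\Gamma\le\epsilon\Lambda\}]\le C\epsilon\qquad\text{for all }\epsilon>0.\tag{8}$$
This is immediate for $\epsilon\ge1/2$. Otherwise, fix $a\ne a'$ and let $\Lambda'$ be $\Lambda$ with $|\mu_a|$ omitted from the maximum. Then $\Lambda\le\Lambda'+|\mu_a-\mu_{a'}|$, so $|\mu_a-\mu_{a'}|\le\epsilon\Lambda$ implies $\Lambda\le2\Lambda'$.

Given all other parameters, $\mu_a$ has density at most $1/\sigma_a$. The pair $(a,a')$ thus contributes at most $8\epsilon\,\mathbb E[\Lambda'^2/\sigma_a]$. This expectation is finite by Cauchy–Schwarz, since $\nu_0>4$. Summing over pairs proves (8).

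**Part 2: Regret decomposition.**

Let $\mathcal G_t$ be generated by the snapshots and actions before round $t$. Actions depend only on earlier snapshots and independent randomness, so they contribute no parameter-dependent factor to the likelihood. By Lemma 1, the vectors $\mu$ and $\tilde\mu$ are i.i.d. given $\mathcal G_t$, and each has independent coordinates.

At round $t$, let $n_a$ be the current pull count of arm $a$. Abbreviate $j=J(n_a)$, $s=t_j$, $\nu=\nu_0+j$, $m_a=m_{a,s}$ and $\tilde V_a=\tilde V_{a,j}$, with $J(0)=0$. Put
$$H_t=\max_a\big(|m_a|+\tilde V_a^{1/2}\big).$$
Doob's inequality and (7) give $\mathbb E\sup_tH_t\le C$.

Define $r_a=\infty$ if $n_a=0$. Otherwise let
$$r_a^2=\frac{\nu\tilde V_a}{s+1}\big(T^{2/j}-1\big)\le C\,\tilde V_a\,\rho_{n_a}^2,\tag{9}$$
where the inequality uses $\nu\le(\nu_0+1)j$ and $n_a\le Bs$. Let $E_t$ be the event that $\mu_a$ and $\tilde\mu_a$ are both within $r_a$ of $m_a$ for every $a$.

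Write $A=A_t$ and $A^*=\arg\max_a\mu_a$, and define the nonnegative gaps
$$g=\mu_{A^*}-\mu_A,\qquad \tilde g=\tilde\mu_A-\tilde\mu_{A^*}.$$
Exchanging $\mu$ and $\tilde\mu$ preserves $E_t$ and the conditional law. It exchanges $A$ with $A^*$, and $g$ with $\tilde g$.

Let $n_*=\#\{1\le n\le T:\rho_n>1\}$, which is at least $1$. Call arm $a$ *early* if $n_a\le n_*$, and *late* otherwise. At most $K(n_*+1)$ rounds play an early arm. We bound $\sum_t\mathbb E[g]$ in four cases.

*Step 2a: $E_t$ fails.* For an arm with $n_a\ge1$, apply (6) with $x^2=\nu(T^{2/j}-1)\ge2L\ge1$. Each of the $2K$ deviations has conditional probability at most $1/T$. Moreover, since $\nu\ge j+1$ and $s\ge j$,
$$\mathbb E\big[|\mu_a-m_a|\mathbf 1\{|\mu_a-m_a|>r_a\}\mid\mathcal G_t\big]\le Cr_aT^{-\nu/j}\le\frac CT\sqrt{\frac{\nu\tilde V_a}{s+1}}\le\frac{CH_t}T.$$
We also have $\mathbb E[|\mu_a|\mid\mathcal G_t]\le CH_t$ for every arm. A union bound and conditional independence give $\mathbb E[g\mathbf 1_{E_t^c}\mid\mathcal G_t]\le CH_t/T$. The total contribution is at most $C$.

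*Step 2b: $A$ is early.* These rounds contribute at most $2K(n_*+1)\,\mathbb E\max_a|\mu_a|\le Cn_*$.

*Step 2c: $E_t$ holds, $A$ is late and $A^*$ is early.* By the exchange, the contribution of round $t$ equals
$$\mathbb E\big[\tilde g\,\mathbf 1\{E_t,\ A\text{ early},\ A^*\text{ late}\}\big].$$
On this event, (9) gives $|\tilde\mu_{A^*}|\le CH_t$.

For any arm $a$, the threshold $2H_t$ lies at least one Student scale above $m_a$. Hence (6) gives
$$\mathbb E[\tilde\mu_a\mathbf 1\{\tilde\mu_a>2H_t\}\mid\mathcal G_t]\le CH_t\,\mathbb P(\tilde\mu_a>2H_t\mid\mathcal G_t)\le C2^{K-1}H_t\,\mathbb P(A=a\mid\mathcal G_t).$$
The last step holds because $A=a$ whenever $\tilde\mu_a>2H_t$ and every other sample is below its median. It follows that
$$\mathbb E[\tilde\mu_a^+\mathbf 1\{A=a\}\mid\mathcal G_t]\le CH_t\,\mathbb P(A=a\mid\mathcal G_t).$$
Round $t$ therefore contributes at most $C\,\mathbb E[H_t\mathbf 1\{A\text{ early}\}]$. The total is at most $Cn_*\,\mathbb E\sup_tH_t\le Cn_*$.

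*Step 2d: $E_t$ holds and both arms are late.* Apply the exchange to the part where $n_{A^*}<n_A$. The contribution of round $t$ is then at most
$$\mathbb E\big[(g+\tilde g)\,\mathbf 1\{E_t,\ n_*<n_A\le n_{A^*}\}\big].$$
On this event, (7), (9) and the monotonicity of $\rho_n$ give
$$g+\tilde g=(\mu_{A^*}-\tilde\mu_{A^*})+(\tilde\mu_A-\mu_A)\le2r_{A^*}+2r_A\le C_1\Xi\Lambda\rho_{n_A}.$$
Also, $g+\tilde g$ is either zero or at least $\Gamma$. Each value of $n_A$ occurs in at most $K$ rounds. The total is thus at most
$$K\sum_{n_*<n\le T}\mathbb E\big[C_1\Xi\Lambda\rho_n\mathbf 1\{\Gamma\le C_1\Xi\Lambda\rho_n\}\big]\le C\,\mathbb E[\Xi^2]\sum_{n_*<n\le T}\rho_n^2.$$
Here we conditioned on $\Xi$, which is independent of $\vartheta$, and applied (8).

Adding the four cases gives $C\big(n_*+\sum_{n_*<n\le T}\rho_n^2\big)=C\,\Phi_T(J)$. ∎

### A.4 Proof of Corollary 3

By (4), $\Phi_T(J)=\Omega(L^2)$ for every grid. Together with part (c) for $J(n)=n$, this gives the unrestricted rate.

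**Part (a).** Put $U=\sqrt{2L\log b}$ and $N=\sqrt Ue^U$. We show that $\Phi_T(J)\asymp N$.

For $n=Ne^x$, write $J(n)\log b=U+y$, where $y=\frac12\log U+x+O(1)$. Then $2L/J(n)=\psi(y)$, with
$$\psi(y)=\frac{U^2}{U+y}=U-y+\frac{y^2}{U+y}.$$
At $n=\lceil N\rceil$, this equals $U-\frac12\log U+O(1)$, so $\rho_n^2\asymp1$. Monotonicity gives $\Phi_T(J)\ge cN$.

For the upper bound, $\psi'\le-1/9$ on $[0,2U]$. Hence
$$n\rho_n^2\le CN(N/n)^{1/9}\qquad\text{for }N\le n\le Ne^U,$$
and these terms contribute $O(N)$. The terms with $n<N$ contribute at most $N$. Since $n\rho_n^2$ is nonincreasing, the terms with $n>Ne^U$ contribute at most $CNe^{-U/9}L=o(N)$.

**Part (b).** Put $N=(L/\log L)^{1/\theta}$. For a small constant $\kappa>0$ and $n=\lfloor\kappa N\rfloor$, we have $J(n)\log(1+n)\le2L$. Thus $\rho_n\ge1$ and $\Phi_T(J)\ge n$.

Choose $\epsilon>0$ with $2+\epsilon<1/\theta$. For a large constant $D$ and all $n\ge DN$, we have $2L/J(n)\le\epsilon\log L$. By (4), $\Phi_T(J)\le DN+CL^{2+\epsilon}=O(N)$.

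**Part (c).** For any budget and $n\le n_0$, we have $T/n^p\ge\sqrt T$. Proposition 6 therefore gives
$$R_T^*(J)\ge c\sum_{n\le n_0}\min\{1,q_n\},\qquad q_n=\frac{J(n)}n\big(e^{L/J(n)}-1\big),\tag{10}$$
and $q_n$ is nonincreasing.

Suppose that $R_T^*(J)=O(L^2)$, so that the sum in (10) is at most $C'L^2$ for a constant $C'$. Given a large $n$, take $T=\lfloor\exp\sqrt{n/(2C')}\rfloor$. Then $n\le n_0$ and the sum is at most $n/2$, which forces $q_n<1$. Hence
$$J(n)>\frac L{\log(1+n)}\ge\frac{c\sqrt n}{\log n}.$$

Conversely, suppose a grid has $J(n)\ge c_0\sqrt n/\log n$ for large $n$. The terms of $\Phi_T(J)$ with $n<(16L/c_0)^2$ contribute $O(L^2)$. For larger $n$ we have $2L/J(n)\le\frac18\log n$. By (4), the further terms up to $n=L^4$ contribute $O(L^{3/2}\log L)$. Beyond $L^4$ we have $J(n)\ge L$, and those terms contribute $O(L^2)$.

**Part (d).** For $J\equiv M$, the inequality $e^x-1\ge x^2/2$ gives $q_n\ge L^2/(2Mn)$. Restricting (10) to $L^2\le n\le n_0$ yields $R_T^*(J)\ge cL^3/M$ for large $T$.

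The stated grid has $B=2$, $J(T)=O(L)$, and $J(n)\ge L$ for $n\ge\lceil L\rceil$. By (4), $\Phi_T(J)=O(L^2)$. ∎

### A.5 Proof of Proposition 4

Write the SubCLT grid as $2=s_0<s_1<\cdots$, and let $s(n)$ be its last point not exceeding $n$. The warm-up length $\tau$ satisfies $s(\tau)=s_k$. The estimator of [18] is
$$\hat V_{a,s_j}=\frac1j\sum_{i=1}^jw_i(m_{a,s_i}-m_{a,s_{i-1}})^2,\qquad w_i=\frac{s_is_{i-1}}{s_i-s_{i-1}}.$$
By (2), $\hat V_{a,s}=\sigma_a^2Q_{a,s}$, where $Q_{a,s}$ depends only on the increments of $W_a$ after $u_2=2/3$. Let $G_{a,t}$, $t\ge1$, be the independent standard normals used for sampling. Put $L'=\log(2T)$ and $\ell=\sqrt{1+v_0L'}$.

*Step 1: Fluctuations of arm 2.* Define
$$Z=\sup_{n\ge\tau}\Bigg\{\big|W_2(u_{s(n)})-W_2(2/3)\big|+\sqrt{\frac{\eta(Q_{2,s(n)}+1)}{s(n)}}\;|G_{2,n+\tau+1}|\Bigg\}.$$
Since $w_i(u_{s_i}-u_{s_{i-1}})\le1$, the strong law shows that $\sup_sQ_{2,s}<\infty$ almost surely. Also $s(n)\asymp n$, and $G_{2,n}=O(\sqrt{\log n})$ almost surely. Thus $Z$ is finite. It is independent of $W_2(2/3)$, and its law does not depend on $T$. Fix $z$ with $\mathbb P(Z\le z)\ge1/2$, and put $h=z+\sqrt{5\eta}+1$.

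*Step 2: A failure event.* Let $c_0=\min\{1/k,\ \min_{i\le k}w_i^{-1/2}\}$. The following four events are independent.

1. Both $\sigma_1$ and $\sigma_2$ lie in $[\ell,2\ell]$. This has probability at least $c\ell^{-2\nu_0}$.
2. $Z\le z$ and $W_2(2/3)\in[h,h+1]$. This has probability at least $c$.
3. $\max_{t\le T}|G_{1,t}|\le\sqrt{2L'}$. This has probability at least $1/2$.
4. $W_1(2/3)\in[-2,-1]$, each of the $k$ increments of $W_1$ along $u_{s_0},\ldots,u_{s_k}$ has absolute value at most $c_0/\sqrt{L'}$, and $W_1(1)-W_1(u_{s_k})\ge2(h+1+z)+4$. This has probability at least $c(L')^{-k/2}$.

*Step 3: Regret on the intersection.* The fourth event gives $Q_{1,s_k}\le1/L'$ and $W_1(u_{s_k})\in[-3,0]$. As long as arm 1 is not pulled after the warm-up, its sample is at most
$$\sqrt{2L'}\,\sqrt{\frac{\eta(4\ell^2/L'+v_0)}2}\le\ell\sqrt{5\eta}.$$
During the same period, arm 2 has $n=t-\tau-1$ pulls at round $t$. Since $v_0\le\sigma_2^2$, its sample is at least $\sigma_2(h-z)>\ell\sqrt{5\eta}$. By induction, arm 2 is played in every round after the warm-up.

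Continuity of $W_2$ gives $\mu_2\le2\ell(h+1+z)$, while $\mu_1\ge\ell\,(2(h+1+z)+1)$. Each of these rounds therefore costs at least $\ell$, and
$$\mathbb E[\mathrm{Regret}_T]\ge c\,(T-2\tau)\,\ell^{1-2\nu_0}(L')^{-k/2}.$$
If $v_0=0$, then $\ell=1$. Otherwise $\ell^{1-2\nu_0}\ge c(L')^{-\nu_0}$. ∎
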